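# A Uniform Doubly Logarithmic Bound for Nearly Degenerate KKT Systems under Strong Second-Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for Karush-Kuhn-Tucker (KKT) systems with degenerate solutions and nonunique multipliers owe their fast convergence to an error bound. Arbitrarily small changes of the data can ruin the constants in this bound. We show that fast convergence of the primal variables is possible independently of these constants. Suppose that a KKT system with $n$ variables and $m$ constraints has a bounded multiplier and satisfies a strong second-order condition at all bounded approximate multipliers. Let $\Lambda\ge\max\{n,m,100\}$ be a known bound for the constants in these hypotheses and for the smoothness of the data. Started within distance $\Lambda^{-7}$ of the primal solution, a new method reaches distance $\varepsilon$ with $O(m^3\log\log(1/\varepsilon)+m^2\Lambda^7)$ linear programs and linear systems. These are solved exactly and have size polynomial in $\Lambda$, and the hidden constant is absolute. The bound holds uniformly for small, uniformly smooth perturbations of a strongly stable minimizer, and it has a global version for strongly monotone problems with convex constraints. The main step linearizes the Fischer-Burmeister function in a scaling computed by linear programming.

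**Keywords.** Karush-Kuhn-Tucker system; near degeneracy; nonunique multipliers; Fischer-Burmeister function; Newton-type method; complexity

## 1. Introduction

This paper deals with the KKT system

$$\mathcal L(x,u):=F(x)+g'(x)^\top u=0,\qquad g(x)+s=0,\qquad u\ge0,\ s\ge0,\ s^\top u=0 \tag{1}$$

for a differentiable map $F:\mathbb R^n\to\mathbb R^n$ and a twice differentiable map $g:\mathbb R^n\to\mathbb R^m$, $m\ge1$. We fix a point $z^*=(x^*,s^*,u^*)$ in the solution set $\mathcal Z$ and wish to compute $x^*$. The choice $F=\nabla f$ gives the optimality system of

$$f(x)\to\min_x\quad\text{s.t.}\quad g(x)\le0. \tag{2}$$

Several methods converge superlinearly even if strict complementarity fails and the multiplier is not unique. Among them are stabilized SQP [10,18], for which a variant with primal Q-quadratic convergence was found recently [20], and the LP-Newton and constrained Levenberg-Marquardt methods for piecewise smooth reformulations of (1), see [9,12]. Behling, Fischer, Schönefeld, and Strasdat [6] obtained order 1.5 for the reformulation by the Fischer-Burmeister function [11]

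$$\varphi(a,b):=a+b-\sqrt{a^2+b^2}.$$

They observed that the multipliers may take much longer steps than $x$, because $\mathcal L$ is affine in $u$. An extension to nonisolated primal solutions, with R-order 4/3, is given in [13].

These results rest on an error bound $\omega\operatorname{dist}[z,\mathcal Z]\le\|T(z)\|$ for $\|z-z^*\|\le\delta$, where $T$ is a residual of (1). The radius of convergence and the constant in the rate depend on $\omega$ and $\delta$, and these numbers are unstable. Take, for instance,

$$F(x)=x+\tfrac12,\qquad g(x)=(-x,\,-x-\tau)^\top,\qquad \tau\ge0. \tag{3}$$

For $\tau=0$ the error bound holds with moderate constants. For $\tau>0$ the only solution has $x^*=0$ and $u^*=(\frac12,0)$. Replacing $u^*$ by $(\frac12-\theta,\theta)$ with $0<\theta\le\frac12$ gives a point at distance $\sqrt2\,\theta$ from $\mathcal Z$ whose residual is at most $\tau$. Hence $\omega\min\{\delta,\frac12\}\le\tau$. The theory covers exact redundancy of constraints, but its guarantees vanish as a problem approaches redundancy.

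It is therefore natural to ask whether the $\log\log(1/\varepsilon)$ complexity of Newton's method can be attained uniformly over degenerate and nearly degenerate problems. We give a positive answer under a multiplier bound and a strong second-order condition (Assumptions 1 and 2), both quantified by one known number $\Lambda\ge\max\{n,m,100\}$. By Theorem 4.3, if $\|x^0-x^*\|\le\Lambda^{-7}$ and $\varepsilon\le\frac14$, then a point within distance $\varepsilon$ of $x^*$ is found with at most

$$2880\,m^3\log_2\log_2(1/\varepsilon)+480\,m^2\Lambda^7$$

exactly solved linear programs and at most $960\,m^2\log_2\log_2(1/\varepsilon)$ linear systems. The sizes of these subproblems do not depend on $\varepsilon$. The bound involves no Hoffman constant, no singular value of $g'(x^*)$, and no lower bound on positive slacks or multipliers.

We know of no earlier bound for such problems that is doubly logarithmic in $1/\varepsilon$, polynomial in the dimensions, free of these condition numbers, and based on polyhedral subproblems. This is so even for strongly convex quadratically constrained quadratic programs (QCQPs). For these, the superlinear method in [5] has subproblems of the same type as the original problem. The doubly logarithmic bound in [21] concerns a single ball constraint, and the one in [16] is exponential in the number of variables. As a consequence of our result, the sign of the optimal value of a strongly convex QCQP with integer data can be decided exactly by a number of linear programs that is polynomial in $\Lambda$ and the input length (Corollary 4.6).

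The main difficulty is the following. At distance $\rho$ from $x^*$, slacks between $\rho^2$ and $\rho$ influence a Newton step, but in general they cannot be told from zero. We therefore identify neither the active set nor $u^*$. Instead, we bound each multiplier at two radii, and the linearization of $\varphi$ extrapolates from these bounds. A determinant argument shows that the resulting step can fail at only $O(m^2)$ well separated radii.

Several ingredients have precedents. From [6] we take the use of the affine dependence on $u$, of a comparison multiplier with componentwise bounds, and of the special form of $\varphi'$. Linear programs over approximate multipliers appear in [19], and the stabilization term comes from [18]. Coordinatewise maxima over gap level sets form the max central path of [3]. Ratios of successive values are classical activity indicators [8], and the counting of exceptional scales is in the spirit of [17]. Central paths can have exponentially many turns [2], so it matters that our method follows no such path. The control of the step parameter imitates quadratic interval refinement [1].

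Section 2 introduces the subproblems. Section 3 contains the assumptions and basic estimates, and Section 4 the convergence analysis and its consequences. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $B(x,r)$ for a closed ball, $\mathbf 1$ for the vector of ones, and $\preceq$ for the semidefinite order. Further,

$$I:=\{1,\dots,m\},\qquad V:=\{u\in\mathbb R^m_+\mid \mathbf 1^\top u\le1\},\qquad H(x,u):=F'(x)+\sum_{i\in I}u_ig_i''(x).$$

## 2. The new subproblems

From now on, $\Lambda\ge\max\{n,m,100\}$ is a given integer. A triple $(\Delta,t,u)\in\mathbb R^n\times\mathbb R_+\times V$ is called *admissible* at $x$ if $g(x)+g'(x)\Delta\le t\mathbf 1$. The linear function

$$\Gamma(\Delta,t,u):=t-g(x)^\top u+F(x)^\top\Delta$$

plays the role of a duality gap. For a radius $\rho>0$, let $P(x,\rho)$ be the polytope of all admissible triples with

$$\|\Delta\|_\infty\le\rho,\qquad\|\mathcal L(x,u)\|_\infty\le3\Lambda\rho,\qquad\Gamma(\Delta,t,u)\le5\Lambda\rho^2.$$

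Each of the numbers

$$b_i(x,\rho):=\max\{u_i\mid(\Delta,t,u)\in P(x,\rho)\},\qquad i\in I,$$

is the value of a linear program. If $\|x-x^*\|\le\rho$, then $b_i(x,\rho)$ will turn out to bound $u_i^*$, while $\rho^2/b_i(x,\rho)$ bounds $s_i^*$ up to a power of $\Lambda$.

**The Newton step.** Given $x$, $\rho$, and a parameter $q\ge4$, we compute the weights

$$w_i:=q\,\frac{b_i(x,\rho)^2}{b_i(x,q\rho)},\qquad i\in I, \tag{4}$$

and take the component $u$ of any point of $P(x,\rho)$. Then we solve

$$\begin{aligned}\mathcal L(x,u)+H(x,u)\Delta_x+g'(x)^\top\Delta_u&=0,\\ g(x)+g'(x)\Delta_x+s^+&=0,\\ s_i^++(\rho/w_i)^2(u+\Delta_u)_i+q\rho^2(\Delta_u)_i&=0,\qquad i\in I,\end{aligned} \tag{5}$$

for $(\Delta_x,s^+,\Delta_u)$ and set $x^+:=x+\Delta_x$. The new multiplier may have negative entries and is discarded.

The weights come from $\varphi$. For $a,b>0$ and $(\alpha,\beta):=\varphi'(a,b)$, the linearization of $\varphi=0$ at $(a,b)$ reads $\alpha a^++\beta b^+=0$, see [6, Lemma 3.2]. Moreover,

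$$\frac\beta\alpha=\frac{a^2}{b^2}\cdot\frac{\sqrt{a^2+b^2}+a}{\sqrt{a^2+b^2}+b},$$

where the last factor lies in $[\frac12,2]$. Now measure $s_i$ in the unit $(q\rho)^2/b_i(x,q\rho)$ and $u_i$ in the unit $b_i(x,q\rho)$, and linearize at $(s_i,u_i)=(\rho^2/b_i(x,\rho),\,b_i(x,\rho))$. If the factor in $[\frac12,2]$ is dropped, the result is $s_i^++(\rho/w_i)^2u_i^+=0$. The last line of (5) is this equation with a stabilization term added.

**The safe step.** When Newton steps fail, we use a polyhedral version of the classical SQP step with a multiple of the identity as Hessian, cf. [4]. Put $\lambda:=2\Lambda^4$. Let $\psi$ be the piecewise linear interpolant of $\tau\mapsto\tau^2$ on $[-2\rho,2\rho]$ with mesh size $\Lambda^{-6}\rho$. We solve

$$\begin{gathered}\Gamma(\Delta,t,u)+\frac\lambda2\sum_{l=1}^n\Big(\psi(\Delta_l)+\psi\big(\mathcal L(x,u)_l/\lambda\big)\Big)\to\min\\ \text{s.t.}\quad(\Delta,t,u)\text{ admissible at }x,\quad\|\Delta\|_\infty\le2\rho,\quad\|\mathcal L(x,u)\|_\infty\le2\lambda\rho,\end{gathered} \tag{6}$$

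and move to $x+\Delta$. As $\psi$ is convex, (6) is a linear program with $O(m+n\Lambda^6)$ constraints.

## 3. Preliminaries

We first state and discuss the hypotheses. Afterwards we derive estimates for the linear programs of Section 2.

### 3.1. Assumptions

**Assumption 1.** *It holds that $\mathbf 1^\top u^*\le\frac12$. On $B(x^*,1/\Lambda)$, the maps $F',g_1'',\dots,g_m''$ are bounded in norm by $\Lambda$ and Lipschitz continuous with constant $\Lambda$.*

The first condition is a normalization. If some multiplier is known to satisfy $\mathbf 1^\top u^*\le c$, we replace $g$ by $2cg$, and so $c$ enters $\Lambda$. The set of all multipliers may be unbounded.

For $\rho>0$, the set of approximate multipliers at $x^*$ is

$$U(\rho):=\{u\in V\mid\|\mathcal L(x^*,u)\|\le\rho,\ u^\top s^*\le\rho^2\}.$$

**Assumption 2.** *For all $u\in U(1/\Lambda)$ and $y\in\mathbb R^n$,*

$$y^\top H(x^*,u)y+\Lambda\|y\|\sum_{i\in I}u_i|g_i'(x^*)y|\ge\frac1\Lambda\|y\|^2.$$

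Both assumptions remain true if $\Lambda$ is increased. Assumption 2 is a quantitative form of the strong second-order sufficient condition (SSOSC). At a multiplier $u$, SSOSC requires $y^\top H(x^*,u)y>0$ for all $y\ne0$ with $u_ig_i'(x^*)y=0$, $i\in I$. Assumption 2 clearly holds if $F$ is strongly monotone with modulus $1/\Lambda$ and all $g_i$ are convex. In particular, (3) satisfies both assumptions with $\Lambda=100$ for every $\tau\ge0$.

For a single problem, Assumption 2 is more restrictive than the hypotheses of [6]. Its advantage is that $\Lambda$ is stable under perturbations, see Corollary 4.4.

### 3.2. Basic assertions

Assumptions 1 and 2 are in force throughout this subsection. For a point $x$, we abbreviate

$$\xi:=x^*-x,\qquad d:=\|\xi\|,\qquad R:=g(x^*)-g(x)-g'(x)\xi.$$

For $d\le1/\Lambda$, $u\in V$, and $i\in I$, Taylor's formula gives

$$\begin{gathered}\|H(x,u)\|\le2\Lambda,\qquad\|\mathcal L(x^*,u)-\mathcal L(x,u)\|\le2\Lambda d,\\ \|\mathcal L(x^*,u)-\mathcal L(x,u)-H(x,u)\xi\|\le\Lambda d^2,\qquad\|g_i'(x)-g_i'(x^*)\|\le\Lambda d,\\ |R_i|\le\tfrac12\Lambda d^2,\qquad|R_i-\tfrac12\xi^\top g_i''(x)\xi|\le\tfrac16\Lambda d^3.\end{gathered} \tag{7}$$

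Replacing $x^*$ by $x$ changes the left-hand side in Assumption 2 by at most $(2\Lambda+\Lambda^2)d\|y\|^2$. Thus, for $d\le\Lambda^{-4}$ and $u\in U(1/\Lambda)$,

$$y^\top H(x,u)y+\Lambda\|y\|\sum_{i\in I}u_i|g_i'(x)y|\ge\frac1{2\Lambda}\|y\|^2\qquad\text{for all }y\in\mathbb R^n. \tag{8}$$

The first lemma replaces the usual error bound. It estimates the primal error only.

**Lemma 3.1.** *Let $d\le1/\Lambda$ and let $(\Delta,t,u)$ be admissible at $x$. Put*

$$\ell:=\mathcal L(x,u),\qquad\gamma:=\Gamma(\Delta,t,u)-\ell^\top\Delta,\qquad\zeta:=\xi-\Delta,\qquad r:=d+\|\Delta\|.$$

*Then $\gamma\ge0$, and the following assertions hold.*

(a) $\ell^\top\zeta+u^\top s^*\le\gamma+3\Lambda dr$.

(b) *If $r\le\Lambda^{-4}$, $\|\ell\|\le\Lambda^{-1}$, and $\gamma\le\Lambda^{-2}$, then*

$$\ell^\top\zeta+\frac1{4\Lambda}\|\zeta\|^2\le2\gamma+\Lambda^4\|\Delta\|^2. \tag{9}$$

*Proof.* Let $s:=t\mathbf 1-g(x)-g'(x)\Delta\ge0$ and $S:=u^\top s^*+s^\top u^*+t/2$. Then

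$$\gamma=u^\top s+t(1-\mathbf 1^\top u)\ge0\qquad\text{and}\qquad g'(x)\zeta=s-s^*-t\mathbf 1-R. \tag{10}$$

Multiply the second identity by $(u-u^*)^\top$. Since $(u^*)^\top s^*=0$ and $\mathbf 1^\top u^*\le\frac12$, we obtain

$$\ell^\top\zeta+S\le\gamma+\mathcal L(x,u^*)^\top\zeta-(u-u^*)^\top R. \tag{11}$$

By (7), $\|\mathcal L(x,u^*)\|\le2\Lambda d$ and $|(u-u^*)^\top R|\le\Lambda d^2$. As $\|\zeta\|\le r$, part (a) follows.

For part (b), let $\bar u:=(u+u^*)/2$ and $\bar H:=H(x,\bar u)$. From (7) and part (a),

$$2\|\mathcal L(x^*,\bar u)\|\le\Lambda^{-1}+2\Lambda^{-3},\qquad2\bar u^\top s^*\le\Lambda^{-2}+\Lambda^{-5}+3\Lambda^{-7}.$$

Hence $\bar u\in U(1/\Lambda)$. Again by (7),

$$\begin{aligned}\mathcal L(x,u^*)^\top\zeta&\le-\xi^\top H(x,u^*)\xi+2\Lambda r\|\Delta\|+\Lambda r^3,\\-(u-u^*)^\top R&\le-\tfrac12\xi^\top\big(H(x,u)-H(x,u^*)\big)\xi+\Lambda r^3.\end{aligned}$$

The two quadratic terms add up to $-\xi^\top\bar H\xi$, which is at most $-\zeta^\top\bar H\zeta+4\Lambda r\|\Delta\|$. Therefore (11) yields

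$$\ell^\top\zeta+S+\zeta^\top\bar H\zeta\le\gamma+6\Lambda r\|\Delta\|+2\Lambda r^3.$$

Next, (10) implies $\sum_i\bar u_i|g_i'(x)\zeta|\le\gamma/2+2S+\Lambda r^2/2$. We apply (8) to $\bar u$ and $y=\zeta$ and use $\Lambda r\le\frac12$. This gives

$$\ell^\top\zeta+\frac1{2\Lambda}\|\zeta\|^2\le2\gamma+6\Lambda r\|\Delta\|+\Lambda^2r^3.$$

Finally, $r\le\|\zeta\|+2\|\Delta\|$ and $r\le\Lambda^{-4}$ show that

$$6\Lambda r\|\Delta\|\le\frac{\|\zeta\|^2}{8\Lambda}+(72\Lambda^3+12\Lambda)\|\Delta\|^2,\qquad\Lambda^2r^3\le\frac{2\|\zeta\|^2+8\|\Delta\|^2}{\Lambda^2}.$$

Since $\Lambda\ge100$, (9) follows. □

The polytope $P(x,\rho)$ both describes the approximate multipliers and tests the distance to $x^*$.

**Lemma 3.2.** *Let $0<\rho\le\Lambda^{-7}$.*

(a) *If $d\le\rho$ and $u\in U(\rho)$, then $(\xi,\frac12\Lambda\rho^2,u)\in P(x,\rho)$. In particular, $d\le\rho$ implies $P(x,\rho)\ne\emptyset$.*

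(b) *If $d\le\rho$ and $(\Delta,t,u)\in P(x,\rho)$, then $u\in U(\Lambda^2\rho)$.*

(c) *If $d\le3\Lambda^{-7}$ and $P(x,\rho)\ne\emptyset$, then $d\le\Lambda^4\rho$.*

*Proof.* (a) The triple is admissible because $g(x)+g'(x)\xi=-s^*-R$. By (7), $\|\mathcal L(x,u)\|\le3\Lambda\rho$, and the value of $\Gamma$ is

$$\tfrac12\Lambda\rho^2+u^\top s^*+u^\top R+\mathcal L(x,u)^\top\xi\le5\Lambda\rho^2.$$

The last claim holds since $u^*\in U(\rho)$.

For the other parts, we use the notation of Lemma 3.1. Because $n\le\Lambda$, every point of $P(x,\rho)$ satisfies

$$\|\Delta\|\le\Lambda^{1/2}\rho,\qquad\|\ell\|\le3\Lambda^{3/2}\rho,\qquad\gamma\le4\Lambda^2\rho^2.$$

(b) We have $\|\mathcal L(x^*,u)\|\le(3\Lambda^{3/2}+2\Lambda)\rho\le\Lambda^2\rho$. Since $r\le2\Lambda^{1/2}\rho$, Lemma 3.1 (a) gives $u^\top s^*\le(10\Lambda^2+6\Lambda^{3/2})\rho^2\le\Lambda^4\rho^2$.

(c) Lemma 3.1 (b) applies. With $\|\ell\|\|\zeta\|\le\|\zeta\|^2/(8\Lambda)+2\Lambda\|\ell\|^2$, it yields

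$$\|\zeta\|^2\le8\Lambda(18\Lambda^4+8\Lambda^2+\Lambda^5)\rho^2\le16\Lambda^6\rho^2.$$

Thus $d\le\|\zeta\|+\|\Delta\|\le\Lambda^4\rho$. □

**Lemma 3.3.** *Let $0<\rho\le\Lambda^{-7}$ and $d\le\rho$. Then (6) is solvable, and every solution satisfies*

$$\|x+\Delta-x^*\|\le(1-\Lambda^{-6})\rho.$$

*Proof.* For an admissible triple, define

$$E:=\gamma+\frac1{2\lambda}\|\ell+\lambda\Delta\|^2=\Gamma(\Delta,t,u)+\frac\lambda2\|\Delta\|^2+\frac1{2\lambda}\|\ell\|^2.$$

Consider the minimization of $F(x)^\top\Delta+t+\frac\lambda2\|\Delta\|^2$ subject to $t\ge0$ and $g(x)+g'(x)\Delta\le t\mathbf 1$. This convex quadratic program has a solution. Together with a multiplier, the solution forms an admissible triple with $\ell=-\lambda\Delta$ and $\gamma=0$, so that $E=0$. For this triple, Lemma 3.1 (a) gives

$$\lambda\|\Delta\|(\|\Delta\|-d)\le3\Lambda d(d+\|\Delta\|),$$

which forces $\|\Delta\|\le2d$. Hence the triple is feasible for (6).

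On the feasible set, the objective of (6) lies between $E\ge0$ and $E+\frac14\lambda n\Lambda^{-12}\rho^2$. So (6) is solvable, and each solution has $E\le\frac12\Lambda^{-7}\rho^2$. It also has $r\le3\Lambda^{1/2}\rho$ and $\|\ell\|\le4\Lambda^{9/2}\rho$, so that (9) holds. We insert

$$\ell^\top\zeta=(\ell+\lambda\Delta)^\top\zeta+\Lambda^4\big(\|\zeta\|^2+\|\Delta\|^2-d^2\big)$$

and $|(\ell+\lambda\Delta)^\top\zeta|\le\|\zeta\|^2/(8\Lambda)+8\Lambda^5(E-\gamma)$ into (9). The result is

$$\Big(\Lambda^4+\frac1{8\Lambda}\Big)\|\zeta\|^2\le\Lambda^4d^2+8\Lambda^5E\le\Big(\Lambda^4+\frac1{16\Lambda}\Big)\rho^2.$$

The claim follows from $1-1/(16\Lambda^5+2)\le(1-\Lambda^{-6})^2$. □

To analyse the weights, we use quantities that do not depend on the iterate, namely

$$b_i^*(\rho):=\max\{u_i\mid u\in U(\rho)\},\qquad i\in I,\ \rho>0.$$

**Lemma 3.4.** *For each $i\in I$, the following assertions hold.*

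(a) *The functions $b_i^*(\rho)$ and $\rho^2/b_i^*(\rho)$ are positive and nondecreasing in $\rho$.*

(b) *$u_i^*\le b_i^*(\rho)\le1$ and $s_i^*b_i^*(\rho)\le\rho^2$.*

(c) *If $d\le\rho\le\Lambda^{-7}$, then $b_i^*(\rho)\le b_i(x,\rho)\le\Lambda^4b_i^*(\rho)$.*

*Proof.* The sets $U(\rho)$ grow with $\rho$ and equal $V$ for large $\rho$. If $u\in U(\rho)$ and $0<\theta\le1$, then $\theta^2u+(1-\theta^2)u^*\in U(\theta\rho)$. Hence $b_i^*(\theta\rho)\ge\theta^2b_i^*(\rho)$, and (a) follows. Part (b) is immediate from the definition of $U(\rho)$. Lemma 3.2 gives $b_i^*(\rho)\le b_i(x,\rho)\le b_i^*(\Lambda^2\rho)$, which together with (a) proves (c). □

## 4. Uniform convergence

We first describe radii at which the Newton step succeeds and show that few radii are exceptional. Then the steps are combined into an algorithm. The last subsection gives applications.

### 4.1. Analysis for a single Newton step

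Fix $q\ge4$ and define

$$w_i^*(\rho):=q\,\frac{b_i^*(\rho)^2}{b_i^*(q\rho)},\qquad M(\rho):=\frac{g'(x^*)g'(x^*)^\top}{\rho^2}+\operatorname{diag}\big(b_i^*(\rho)^{-2}\big),\qquad N(\rho):=M(\rho)^{-1}+q^{-2}\mathrm{Id}.$$

By Lemma 3.4, $M(\rho')\succeq M(\rho)\succeq\mathrm{Id}$ for $0<\rho'\le\rho$. Consequently,

$$q^{-2}\mathrm{Id}\preceq N(\rho')\preceq N(\rho)\preceq(1+q^{-2})\mathrm{Id}. \tag{12}$$

We call a radius $\rho$ *$q$-regular* if there is $\rho'\in(0,\rho/q]$ such that

$$\det N(\rho)\le\sqrt q\,\det N(\rho') \tag{13}$$

and

$$\frac{s_i^*w_i^*(\rho)}{\rho^2}\le\frac1{\sqrt q},\qquad\frac{b_i^*(\rho')}{w_i^*(\rho)}\le\frac1{\sqrt q}\qquad\text{for all }i\in I. \tag{14}$$

Condition (14) says that the weights fit the unknown solution. Condition (13) will provide a very accurate multiplier close to the vector $u$ in (5), although $u$ may be far from every exact multiplier. This comparison multiplier need not be nonnegative.

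**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $\|x-x^*\|\le\rho$ and $0<q\rho\le\Lambda^{-7}$. Then the weights (4) are well defined and positive, and (5) has a unique solution. If $\rho$ is $q$-regular, then*

$$\|x+\Delta_x-x^*\|\le\Lambda^{10}q^{-1/4}\rho.$$

*Proof.* Lemma 3.4 applies at the radii $\rho$ and $q\rho$. Together with $u_i\le b_i(x,\rho)$, it gives

$$\Lambda^{-4}w_i^*(\rho)\le w_i\le\Lambda^8w_i^*(\rho),\qquad\frac{u_i}{w_i}\le\frac{b_i(x,q\rho)}{q\,b_i(x,\rho)}\le\Lambda^4q. \tag{15}$$

By Lemma 3.2 (b), $u\in U(\Lambda^2\rho)\subseteq U(1/\Lambda)$. Write

$$H:=H(x,u),\qquad A:=g'(x),\qquad W:=\operatorname{diag}(w_i),\qquad D:=\rho^2(W^{-2}+q\,\mathrm{Id}).$$

*1) Solvability.* From (15) and $m\le\Lambda$, we get $\|D^{1/2}u\|^2\le2\Lambda^9q^2\rho^2\le2\Lambda^{-5}$. Hence, for all $y\in\mathbb R^n$,

$$\Lambda\|y\|\sum_iu_i|(Ay)_i|\le\Lambda\|y\|\,\|D^{1/2}u\|\,\|D^{-1/2}Ay\|\le\Lambda^{-3}\|y\|^2+\tfrac12\|D^{-1/2}Ay\|^2.$$

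With (8), this shows

$$y^\top Hy+\tfrac12\|D^{-1/2}Ay\|^2\ge\frac1{4\Lambda}\|y\|^2. \tag{16}$$

Eliminating $s^+$ and $\Delta_u$ from (5) leaves a system with the matrix $H+A^\top D^{-1}A$, which is nonsingular by (16).

*2) A comparison multiplier.* Let $\rho'$ satisfy (13) and (14), and put $h:=u-u^*$. We have $\|g'(x^*)^\top h\|=\|\mathcal L(x^*,u)\|\le\Lambda^2\rho$ and $|h_i|\le\Lambda^4b_i^*(\rho)$. Thus $h^\top M(\rho)h\le\Lambda^{10}$.

By (12), all eigenvalues of $N(\rho')^{-1}N(\rho)$ are at least 1. By (13), their product, and therefore each of them, is at most $\sqrt q$. It follows that

$$N(\rho')^{-1}\preceq\sqrt q\,N(\rho)^{-1}\preceq\sqrt q\,M(\rho).$$

Define $v:=M(\rho')^{-1}N(\rho')^{-1}h$ and $\tilde u:=u^*+v$. Then $u-\tilde u=q^{-2}N(\rho')^{-1}h$, and

$$v^\top M(\rho')v+q^2\|u-\tilde u\|^2=h^\top N(\rho')^{-1}h\le\Lambda^{10}\sqrt q. \tag{17}$$

Since $\rho'\le\rho/q$, this implies

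$$\|\mathcal L(x^*,\tilde u)\|=\|g'(x^*)^\top v\|\le\Lambda^5q^{-3/4}\rho,\qquad\|u-\tilde u\|\le\Lambda^5q^{-3/4}. \tag{18}$$

By (14) and (15), $1/w_i\le\Lambda^4q^{-1/2}/b_i^*(\rho')$ and $w_is_i^*\le\Lambda^8q^{-1/2}\rho^2$. Using (17) and $u_i^*\le b_i^*(\rho')$, we obtain

$$\|W^{-1}\tilde u\|\le\Lambda^{9/2}q^{-1/2}+\Lambda^9q^{-1/4},\qquad\|Ws^*\|\le\Lambda^{17/2}q^{-1/2}\rho^2. \tag{19}$$

*3) The error.* Put $y:=\Delta_x-\xi$ and $p:=u+\Delta_u-\tilde u$. System (5) becomes

$$Hy+A^\top p=-r_1,\qquad Ay-Dp=-r_2,$$

where

$$\begin{aligned}r_1&:=\big(\mathcal L(x,u)+H\xi-\mathcal L(x^*,u)\big)+\mathcal L(x^*,\tilde u)+(A-g'(x^*))^\top(\tilde u-u),\\ r_2&:=-s^*-R-\rho^2W^{-2}\tilde u-q\rho^2(\tilde u-u).\end{aligned}$$

From (7), (18), and $\rho\le1/q$, we get

$$\|r_1\|\le\Lambda\rho^2+(\Lambda^5+\Lambda^{13/2})q^{-3/4}\rho\le\Lambda^7q^{-1/4}\rho.$$

The $i$-th diagonal entry of $D^{-1/2}$ is at most $\min\{w_i,q^{-1/2}\}/\rho$. Therefore (7), (18), and (19) give

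$$\|D^{-1/2}r_2\|\le\frac{\|Ws^*\|}\rho+\frac{\|R\|}{\rho\sqrt q}+\rho\|W^{-1}\tilde u\|+\rho\sqrt q\,\|\tilde u-u\|\le2\Lambda^9q^{-1/4}\rho.$$

Elimination of $p$ yields

$$y^\top Hy+\|D^{-1/2}Ay\|^2=-y^\top r_1-(D^{-1/2}Ay)^\top D^{-1/2}r_2.$$

By (16) and Young's inequality, $\|y\|^2/(4\Lambda)\le\|y\|\|r_1\|+\frac12\|D^{-1/2}r_2\|^2$. Hence

$$\|y\|\le4\Lambda\|r_1\|+\sqrt{2\Lambda}\,\|D^{-1/2}r_2\|\le\Lambda^{10}q^{-1/4}\rho.$$

As $y=x+\Delta_x-x^*$, the proof is complete. □

The next theorem is the reason why the final bound is polynomial in $m$. The number it provides depends neither on $q$ nor on the data.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold. Among any $30m^2$ positive radii $\rho_1,\rho_2,\dots$ with $\rho_{\nu+1}\le\rho_\nu/q$, at least one is $q$-regular.*

*Proof.* We begin with a scalar observation. Let $\rho'>0$, and let $\eta:[\rho',\infty)\to(0,1]$ be nonincreasing with $\rho^2\eta(\rho)$ nondecreasing. We claim that at most two of the given radii in $[\rho',\infty)$ satisfy

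$$\frac{\eta(\rho)^2}{q\,\eta(q\rho)}>\frac1{\sqrt q}. \tag{20}$$

Suppose that $\rho_a>\rho_b>\rho_c$ all do. From $\eta(q\rho_a)\ge q^{-2}\eta(\rho_a)$ we get $\eta(\rho_a)>q^{-3/2}$. Since $q\rho_b\le\rho_a$, it follows that $\eta(\rho_b)^2>\sqrt q\,\eta(\rho_a)>q^{-1}$. In the same way, $\eta(\rho_c)^2>\sqrt q\,\eta(\rho_b)>1$. This contradiction proves the claim.

Since $5m(4m+2)\le30m^2$, the list contains $5m$ disjoint blocks of $4m+2$ consecutive radii. For each block, divide the value of $\det N$ at its first radius by the value at its last radius. By (12), the product of these quotients is at most $(q^2+1)^m\le q^{5m/2}$. So some block has a quotient of at most $\sqrt q$. Let $\rho'$ be the last radius of this block. Each of its other $4m+1$ radii $\rho$ satisfies $\rho'\le\rho/q$ and (13).

Now consider the functions

$$\eta(\rho)=\frac{s_i^*b_i^*(\rho)}{\rho^2}\quad(i\in I,\ s_i^*>0)\qquad\text{and}\qquad\eta(\rho)=\frac{b_i^*(\rho')}{b_i^*(\rho)}\quad(i\in I).$$

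By Lemma 3.4, the observation applies to each of them. The left-hand side of (20) equals $s_i^*w_i^*(\rho)/\rho^2$ for the first kind and $b_i^*(\rho')/w_i^*(\rho)$ for the second. Thus (14) fails for at most $4m$ of the $4m+1$ radii, and a remaining one is $q$-regular. □

### 4.2. Algorithm and its complexity

The method keeps a point $x$, a certified bound $\rho$ for its error, and a level $j$ that determines how large a reduction of $\rho$ is attempted.

**Algorithm.** Given $\Lambda$, $x^0$, and $\varepsilon$, set $(x,\rho,j):=(x^0,\Lambda^{-7},0)$. While $\rho>\varepsilon$, perform the following iteration with $K_j:=\Lambda^{7\cdot2^j}$.

1. If $j=0$, take $\Lambda^7$ successive safe steps (6) from $x$, using the radii $(1-\Lambda^{-6})^\nu\rho$ for $\nu=0,\dots,\Lambda^7-1$. Call the result $x^+$. The iteration is *successful*.
2. If $j\ge1$, set $q:=K_j^8$. If $q\rho>\Lambda^{-7}$, the iteration *fails*. Otherwise compute $x^+$ from (4) and (5). The iteration is successful if
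$$\|x^+-x\|\le2\rho\qquad\text{and}\qquad P\big(x^+,\Lambda^{-4}\rho/K_j\big)\ne\emptyset, \tag{21}$$
and it fails if not.
3. After a success, set $(x,\rho,j):=(x^+,\rho/K_j,j+1)$. After a failure, set $j:=j-1$.

An iteration at level 0 needs $\Lambda^7$ linear programs and as many evaluations of $(F,F',g,g',g'')$. An iteration at a higher level needs at most $2m+1$ linear programs, one linear system, and one new evaluation.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, let $\|x^0-x^*\|\le\Lambda^{-7}$, and let $0<\varepsilon\le\frac14$. Then the algorithm is well defined and stops with $\|x-x^*\|\le\varepsilon$ after at most*

$$960\,m^2\log_2\log_2(1/\varepsilon)$$

*iterations, at most $480m^2$ of which are at level 0. In particular, it solves at most*

$$2880\,m^3\log_2\log_2(1/\varepsilon)+480\,m^2\Lambda^7$$

*linear programs.*

*Proof.* We first check that $\|x-x^*\|\le\rho\le\Lambda^{-7}$ is preserved. At level 0, this follows from Lemma 3.3 and

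$$(1-\Lambda^{-6})^{\Lambda^7}\le\exp(-\Lambda)\le1/K_0.$$

At a level $j\ge1$, the step is well defined by Theorem 4.1. If (21) holds, then $\|x^+-x^*\|\le3\Lambda^{-7}$, and Lemma 3.2 (c) gives $\|x^+-x^*\|\le\rho/K_j$.

Next, fix $j\ge1$ and $q=K_j^8$. Suppose that $q\rho\le\Lambda^{-7}$ and that $\rho$ is $q$-regular. Theorem 4.1 and $K_j\ge\Lambda^{14}$ yield

$$\|x^+-x^*\|\le\Lambda^{10}K_j^{-2}\rho\le\Lambda^{-4}\rho/K_j.$$

By Lemma 3.2 (a), the test (21) is then passed.

Before the first failure at level $j$, and between any two such failures, there is a success at level $j-1$. It divides $\rho$ by $K_{j-1}=q^{1/16}$. Assume that $480m^2$ failures occur at level $j$, and consider those with the numbers $16,32,\dots,480m^2$. Their $30m^2$ radii satisfy $q\rho\le\Lambda^{-7}$ and decrease by a factor of at least $q$ from one to the next. By Theorem 4.2, one of them is $q$-regular, so that the corresponding iteration is successful. This is a contradiction. Hence each level has at most $480m^2-1$ failures. Apart from the start, level 0 is entered only through a failure at level 1, so it is visited at most $480m^2$ times.

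Let $J:=\log_2\log_2(1/\varepsilon)\ge1$. If an iteration is performed at level $j\ge1$, then

$$\varepsilon<\rho\le1/K_{j-1}\le2^{-2^j},$$

and so $j<J$. There are therefore at most $(480m^2-1)J$ failures in total. At any time, the number of successes exceeds the number of failures by the current level, which is at most $J+1$. The number of iterations is thus at most $2(480m^2-1)J+J+1\le960m^2J$. The last assertion follows from $2m+1\le3m$. □

### 4.3. Consequences

We first return to the perturbation question of Section 1. Recall that the Mangasarian-Fromovitz constraint qualification (MFCQ) asks for a direction along which all active constraints have a negative derivative.

**Corollary 4.4.** *Let $\bar x$ be a stationary point of (2) for $C^2$ data $(\bar f,\bar g)$. Suppose that MFCQ holds at $\bar x$ and that SSOSC holds at every multiplier. Then, for each $L>0$, there are $c,\delta>0$ and $\Lambda$ with the following property.*

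*Let $(f,g)$ have $C^2$-distance at most $\delta$ from $(\bar f,\bar g)$ on $B(\bar x,1)$, and let $f''$ and all $g_i''$ be Lipschitz continuous there with constant $L$. Then system (1) for $(\nabla f,cg)$ has a solution that satisfies Assumptions 1 and 2 and $\|x^*-\bar x\|\le\frac12\Lambda^{-7}$. Hence Theorem 4.3 applies to all these problems, with the same bounds, from every $x^0\in B(\bar x,\frac12\Lambda^{-7})$.*

*Proof.* By Kojima's theorem [15], the hypotheses imply that $\bar x$ is strongly stable. That is, for small $\delta$ each perturbed problem has exactly one stationary point $x^*$ in a fixed ball around $\bar x$, and $x^*\to\bar x$ as $\delta\to0$.

Choose $y$ with $\bar g_i'(\bar x)y\le-2$ for all indices active at $\bar x$. For small $\delta$, every index active at $x^*$ satisfies $g_i'(x^*)y\le-1$. Hence each multiplier obeys $\mathbf 1^\top u^*\le\nabla f(x^*)^\top y$, which is uniformly bounded. After multiplying $g$ and $\bar g$ by a suitable $c$, Assumption 1 therefore holds for all small $\delta$ and large $\Lambda$.

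Suppose that, for infinitely many $k$, Assumption 2 fails for some problem with $\delta=1/k$ and $\Lambda=k$. Take violating vectors $u^k\in V$ and $y^k$ with $\|y^k\|=1$, and let $(u,y)$ be an accumulation point. Then $u$ is a multiplier at $\bar x$. Since the Hessians are bounded, $u_i\bar g_i'(\bar x)y=0$ for all $i$, and the Hessian of the Lagrangian at $(\bar x,u)$ is nonpositive along $y$. This contradicts SSOSC. So both assumptions hold for some pair $(\delta,\Lambda)$. Finally, decrease $\delta$ until $\|x^*-\bar x\|\le\frac12\Lambda^{-7}$. □

For monotone problems, no good starting point is needed.

**Corollary 4.5.** *Let Assumption 1 hold, with the bounds $\|F'\|,\|g_i''\|\le\Lambda$ valid on all of $\mathbb R^n$. Let $F$ be strongly monotone with modulus $1/\Lambda$, and let all $g_i$ be convex. Suppose that $x^0$ and $\rho_0\ge\max\{1,\|x^0-x^*\|\}$ are given. Then $\lceil\Lambda^6\ln(\Lambda^7\rho_0)\rceil$ safe steps lead to a point from which Theorem 4.3 applies.*

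*Proof.* Assumption 2 is satisfied. Inequality (11) and Lemma 3.1 (a) now hold for all $x$. Convexity gives $R\ge0$ and

$$\mathcal L(x,u^*)^\top\xi+R^\top u^*=(F(x)-F(x^*))^\top\xi+\big(g(x^*)-g(x)-g'(x^*)\xi\big)^\top u^*\le-d^2/\Lambda.$$

Therefore (11) implies

$$\ell^\top\zeta\le\gamma-\frac{d^2}\Lambda+2\Lambda d\|\Delta\|\le\gamma-\frac{d^2}{2\Lambda}+2\Lambda^3\|\Delta\|^2.$$

Since $\|\zeta\|^2\le2d^2+2\|\Delta\|^2$, inequality (9) holds for all admissible triples. In Lemma 3.3, the restriction $\rho\le\Lambda^{-7}$ served only to make Lemma 3.1 applicable. Thus every safe step reduces the certified radius by the factor $1-\Lambda^{-6}$, and the claim follows. □

The known lower bounds for a nonzero optimal value of a QCQP are doubly exponentially small. A complexity bound of order $\log(1/\varepsilon)$ then gives only an exponential estimate for deciding its sign. Theorem 4.3 gives a polynomial one.

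**Corollary 4.6.** *Let $n\ge2$, and let $f,g_1,\dots,g_m$ be polynomials of degree at most two with integer coefficients. Suppose that $(\nabla f,g)$ satisfies the hypotheses of Corollary 4.5. Let an integer $L\ge1$ be given such that $\|x^*\|$ and the moduli of all coefficients are at most $2^L$. Then one can decide whether the optimal value of (2) is negative, zero, or positive with a number of linear programs, arithmetic operations, and comparisons that is polynomial in $\Lambda$ and $L$.*

*Proof.* We use the following consequence of the main theorem of [14]. Let a compact connected set in $\mathbb R^n$, $n\ge2$, be described by $k$ polynomial inequalities. Suppose that these polynomials and the objective have degree at most two and integer coefficients of modulus at most $C$, where $C\ge2n+2k$. Then the minimum of the objective on this set is zero or has modulus at least

$$\sigma:=(2^{n+4}C)^{-n4^n}.$$

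Adding the constraint $\|x\|^2\le4^L$ does not change the optimal value of (2). So the bound applies with $C:=\max\{4^L,2n+2m+2\}$, and $\sigma$ can be computed by repeated squaring.

On $B(0,2^L+1)$ we have $\|\nabla f\|\le3\Lambda2^L$. Apply Corollary 4.5 and Theorem 4.3 with $x^0=0$, $\rho_0=2^L$, and $\varepsilon=\sigma/(12\Lambda2^L)$. The result $x$ satisfies $|f(x)-f(x^*)|\le\sigma/4$, so comparing $f(x)$ with $\pm\sigma/2$ decides the sign. Here $\log\log(1/\varepsilon)=O(n+\log L+\log\Lambda)$. Outside the linear programs, the method uses only rational operations and comparisons, polynomially many per subproblem. □

This is a statement about unit-cost arithmetic, since the numbers involved can be very long.

Finally, the dependence on $\varepsilon$ in the number of evaluations cannot be improved. The adversary argument is classical, cf. [7]; we include it to show that it works within our assumptions.

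**Proposition 4.7.** *Let $n=m=1$, $g\equiv-1$, and $\Lambda=100$. For every deterministic method that uses $k$ evaluations of $(F,F')$, there is a problem with $|x^*|\le\Lambda^{-7}$ that satisfies Assumptions 1 and 2 and on which the error of the output is at least $\Lambda^{-7\cdot3^{k+1}}$.*

*Proof.* Let $\chi(\tau):=\max\{0,1-\tau^2\}^2$, $\delta_\nu:=\Lambda^{-7\cdot3^\nu}$, and $F_0(x):=x$. Suppose that the first $\nu$ queries made for $F_\nu$ have distance at least $\delta_\nu$ from its zero $x_\nu$. Define

$$F_{\nu+1}(x):=F_\nu(x)\pm2\delta_\nu^3\,\chi\big((x-x_\nu)/\delta_\nu\big).$$

This does not change the first $\nu$ answers. The derivative changes by at most $4\delta_\nu^2$, and its Lipschitz constant by at most $16\delta_\nu$. So all $F_\nu'$ take values in $[\frac12,2]$ and have Lipschitz constant at most 1. It follows that $\delta_\nu^3\le|x_{\nu+1}-x_\nu|\le4\delta_\nu^3$.

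Choose the sign so that the zero moves away from query number $\nu+1$. Then the first $\nu+1$ queries have distance at least $\delta_{\nu+1}$ from $x_{\nu+1}$. Regarding the output as query number $k+1$, we see that $F_{k+1}$ has the required properties. □

## 5. Final remarks

Under a multiplier bound and a strong second-order condition, near degeneracy does not prevent doubly logarithmic complexity for the primal solution. No estimate is given for the distance to the multiplier set, which depends discontinuously on the data in (3). By Lemma 3.2, however, one further linear program provides an approximate multiplier in $U(\Lambda^2\varepsilon)$.

The result counts exactly solved linear programs and does not bound the work inside them. The powers of $\Lambda$ were chosen to keep the proofs short and are far too large for an implementation. It remains open whether the factor $m^2$ in Theorem 4.2 can be reduced, whether the knowledge of $\Lambda$ can be avoided, and whether a similar bound holds for nonisolated primal solutions.

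## References

[1] J. Abbott. Quadratic interval refinement for real roots. *ACM Commun Comput Algebra*, 48(1/2):3–12, 2014.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J Appl Algebra Geom*, 2(1):140–178, 2018.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, pages 267–277, 2022.

[4] M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. *SIAM J Optim*, 10(4):1116–1135, 2000.

[5] M. Anitescu. A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. *SIAM J Optim*, 12(4):949–978, 2002.

[6] R. Behling, A. Fischer, K. Schönefeld, and N. Strasdat. A special complementarity function revisited. *Optimization*, 68(1):65–79, 2019.

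[7] R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer Math*, 20:327–341, 1973.

[8] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. A study of indicators for identifying zero variables in interior-point methods. *SIAM Rev*, 36(1):45–72, 1994.

[9] F. Facchinei, A. Fischer, and M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Math Program*, 146(1–2):1–36, 2014.

[10] D. Fernández and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. *Math Program*, 125:47–73, 2010.

[11] A. Fischer. A special Newton-type optimization method. *Optimization*, 24(3–4):269–284, 1992.

[12] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. *Comput Optim Appl*, 63(2):425–459, 2016.

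[13] A. Fischer and N. Strasdat. An extended convergence framework applied to complementarity systems with degenerate and nonisolated solutions. *Pure Appl Funct Anal*, 8, 2023.

[14] G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J Optim*, 23(1):241–255, 2013.

[15] M. Kojima. Strongly stable stationary solutions in nonlinear programs. In S. M. Robinson, editor, *Analysis and Computation of Fixed Points*, pages 93–138. Academic Press, New York, 1980.

[16] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J Comput*, 21(6):1008–1025, 1992.

[17] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math Program*, 74:79–120, 1996.

[18] S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput Optim Appl*, 11(3):253–275, 1998.

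[19] S. J. Wright. Constraint identification and algorithm stabilization for degenerate nonlinear programs. *Math Program*, 95:137–160, 2003.

[20] Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

[21] Y. Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. *J Complexity*, 10(3):271–280, 1994.
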